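\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Hd}{\mathcal H_d}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Average complexity analysis of the Gauss-Newton method:\\
Smale's 17th problem for overdetermined systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local theorems for the Gauss-Newton method usually assume that the residual is
small and that a point near the solution is already known. We remove both
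assumptions for Gaussian systems $F$ of $m>n$ complex homogeneous polynomials of
degree $d$ in $n+1$ variables. A deterministic algorithm computes a point from
which the undamped Gauss-Newton method converges linearly, and Newton's method
quadratically, to a nondegenerate local minimizer of $|F|^2$ on the sphere. For
every $K$, if $(1+1/K)n\le m\le (n+1)^K$ and $d$ exceeds a constant depending only
on $K$, the average cost is polynomial in the input size $N$. It is $N^{1+o(1)}$
when $n$ and $d$ both tend to infinity. For the remaining degrees we obtain a
randomized algorithm that is polynomial with high probability.
\end{abstract}

\section{Introduction}\label{sec:int}

This paper is about the {\it overdetermined least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Sp}\ \varphi(x):=|F(x)|^2,
\end{equation}
where $\Sp$ is the unit sphere of $\C^{n+1}$ and $F=(F_1,\dots,F_m)$ consists of
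$m>n$ homogeneous polynomials of degree $d\ge2$. A generic such system has no zero
on $\Sp$. The Gauss-Newton method for \eqref{eq:p}, in the projective form of
Dedieu and Shub \cite{DS}, is
\begin{equation}\label{eq:gn}
x_{k+1}=\frac{x_k+s_k}{|x_k+s_k|},\qquad
s_k=-\big(F'(x_k)|_{x_k^\perp}\big)^{\dagger}F(x_k),\qquad k=0,1,\dots,
\end{equation}
where $\dagger$ is the Moore-Penrose inverse. Up to normalization, this is a
proximal Gauss-Newton step \cite{SV} whose penalty is the indicator of the
hyperplane $x_k+x_k^\perp$.

Bouza Allende and Gon\c calves \cite{BG} proved local convergence of the proximal
Gauss-Newton method under a majorant condition, and deduced a theorem for analytic
maps in the style of Smale \cite{S86}. Like the earlier results in \cite{DK,DS},
their theorem needs a small residual and a starting point in a ball around the
solution. It leaves open what it costs to reach that ball.

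For square systems this question is Smale's 17th problem \cite{S98}. Beltr\'an and
Pardo \cite{BP} gave a randomized algorithm of polynomial average cost, B\"urgisser
and Cucker \cite{BC} a deterministic one of average cost $N^{O(\log\log N)}$, and
Lairez \cite{L17} a deterministic one of polynomial average cost. Lairez
\cite{L20} later reached $N^{1+o(1)}$ with randomization. Montanari and Subag
\cite{MS} treat real underdetermined systems. The complex algorithms follow one
zero along a path of systems, which is possible because singular systems have real
codimension two. This is not available for \eqref{eq:p}. Its optimality conditions
are not holomorphic, and a minimizer can disappear along a generic path.

Our purpose is to answer Smale's question for \eqref{eq:p} in its original form,
with a deterministic algorithm and a bound on the expected cost. We do so for all
degrees above a constant, when $m/n$ is bounded away from one and $m$ is polynomial
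in $n$. We know of no earlier polynomial bound for this problem with $d$ fixed and
$n$ growing. Worst-case results for regularized Newton and Gauss-Newton methods
\cite{NP,YG} yield approximately stationary points, or assume a nondegeneracy
condition. The first kind of guarantee does not place the output in a ball of fast
convergence. The smoothed Gauss-Newton bounds in \cite{CC} concern convex problems.
For the related landscapes of spin glasses, there is evidence that local optima
with a stability margin of constant order are hard to find \cite{HS}. The margin we
obtain is inverse polynomial.

The proof has two main parts. First, we let the system perform a stationary random
walk that ends at the input, while the point takes descent steps. An energy balance
shows that the point is usually close to a well-conditioned minimizer. This does
not bound the expected cost, because the walk may fail repeatedly on a polynomially
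small fraction of the inputs. Second, we prove that any procedure that reads few
coordinates of a Gaussian system can be repeated \emph{on the same system} as if
the system were new, with seeds read from the system itself. This makes the
exceptional set exponentially small and removes the randomness.

Several ideas come from earlier work. Random perturbations are a standard way to
leave saddle points \cite{JG}, and our energy balance is in the spirit of
stochastic localization \cite{El}. Using the input as a source of randomness is
Lairez's idea \cite{L17}; he uses trailing digits, and we use unread coordinates.
Truncated likelihood ratios for adaptive Gaussian queries appear in lower bounds
such as \cite{SER}. That the undamped Gauss-Newton method for a holomorphic map is
attracted to every nondegenerate minimizer was observed, in the affine case, by
Bakhurin et al.\ \cite{BH}.

Section~\ref{sec:pre} collects facts on Gaussian systems and gives a semi-local
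convergence test. Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:sp} derives the polynomial and quasi-linear bounds, and
Section~\ref{sec:fin} lists what remains open.

\subsection{Notation and auxiliary results}

We write $|\cdot|$ for Euclidean norms. Hermitian products are linear in the first
argument, $x^\perp$ is the Hermitian complement of $x$, and $P_E$ is the orthogonal
projection onto $E$. Points of $\Sp$ that differ by a phase represent the same
point of projective space, whose metric is $\dist(x,z)=\arccos|\langle x,z\rangle|$.
A \emph{standard} vector in a Hermitian space has density proportional to
$e^{-|\xi|^2}$. In complex dimension $q$ it satisfies
\begin{equation}\label{eq:chi}
\E|\xi|^2=q,\qquad \Pr(|\xi|^2>t)\le 2^qe^{-t/2},\qquad \Pr(|\xi|\le t)\le t^{2q}.
\end{equation}
Cost is the number of arithmetic operations, square roots and comparisons on real
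numbers. A randomized algorithm may also draw normal variables at unit cost. The
constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

We use two published results.

\begin{proposition}[Bernstein; Kellogg \cite{Ke}]\label{pr:kel}
A real trigonometric polynomial $h$ of degree at most $q$ satisfies
$\sup|h'|\le q\sup|h|$. A real homogeneous polynomial $P$ of degree $q$ satisfies
$|\nabla P(x)|\le q\max_{|z|=1}|P(z)|$ for $|x|\le1$.
\end{proposition}

\begin{proposition}[Renegar \cite{Re}]\label{pr:ren}
Let $Z$ be a subset of the closed unit ball of $\mathbb R^\ell$ defined by $s$
polynomial equations of degree at most $q$, where $q\ge2$, and let $0<\eta\le1/2$.
At cost $(sq)^{O(\ell)}\log(2/\eta)$, a deterministic algorithm computes
$(sq)^{O(\ell)}$ points such that every connected component of $Z$ is within
distance $\eta$ of one of them.
\end{proposition}

\section{Preliminary}\label{sec:pre}

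\subsection{Gaussian systems}

Let $\Hd$ be the space of complex homogeneous polynomials of degree $d$ in $n+1$
variables. We give it Weyl's product, for which the monomials
$\binom d\alpha^{1/2}X^\alpha$ are orthonormal. A \emph{Gaussian system} is a
standard vector $F$ of $\Hd^m$. Throughout, $m>n\ge1$, $d\ge2$ and
\begin{equation}\label{eq:L0}
\nu:=\dim\Hd=\binom{n+d}{d},\qquad N:=m\nu,\qquad
\kappa:=\Big\lceil\frac n{m-n}\Big\rceil,\qquad L_0:=(100\,md)^{\kappa}.
\end{equation}
Note that $L_0\ge400$ and $\nu\le2^{L_0}$.

We recall some classical facts; see \cite{Cond} for background. The unitary group
of $\C^{n+1}$ acts on $\Hd$ by composition, isometrically and irreducibly. We have
$f(x)=\langle f,\langle\cdot,x\rangle^d\rangle$, and $\|f\|^2$ is $\nu$ times the
mean of $|f|^2$ on $\Sp$. Hence, with $\|F\|_\infty:=\max_\Sp|F|$,
\begin{equation}\label{eq:norms}
\|F\|_\infty^2\le\|F\|^2\le\nu\|F\|_\infty^2 .
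\end{equation}
If $F$ is Gaussian and $x,u$ are orthonormal, then $F(x)$ and $F'(x)u/\sqrt d$ are
independent standard vectors of $\C^m$.

For $e\in\Hd$, put $F[e]:=(\langle F_1,e\rangle,\dots,\langle F_m,e\rangle)$. Each
value or directional derivative of $F$ at a point has this form, with $e$ an
explicit product of linear forms.

\begin{lemma}\label{lem:adapt}
Let $F$ be Gaussian. Let $e_1,e_2,\dots$ be orthonormal in $\Hd$, where $e_j$
depends only on $F[e_1],\dots,F[e_{j-1}]$ and on a variable $\omega$ independent of
$F$. Then the $F[e_j]$ are independent standard vectors, independent of $\omega$.
Given $\omega$ and the values read up to a stopping time, with $W$ the span of the
$e_j$ used, the component of $F$ in $(W^\perp)^m$ is standard.
\end{lemma}
\begin{proof}
Use induction on $j$. Given the past, $e_j$ is a fixed unit vector of the unread
subspace. The components of a standard vector in orthogonal subspaces are
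independent and standard.
\end{proof}

We call $F$ \emph{$L$-regular} if $L^{-3}\le|F(x)|\le L$ for all $x\in\Sp$.

\begin{lemma}\label{lem:reg}
Let $F$ be Gaussian, $B\ge100md$ and $L\ge L_0$. Then
\[
\Pr(\|F\|_\infty>B)\le e^{-B^2/10},\qquad \E\|F\|_\infty^2\le2L^2,\qquad
\Pr(F\text{ is not $L$-regular})\le\frac1{2L}.
\]
\end{lemma}
\begin{proof}
Proposition~\ref{pr:kel}, applied to $\re\langle F,w\rangle$ with $|w|=1$, shows
that $F$ is $d\|F\|_\infty$-Lipschitz on the unit ball. So $\|F\|_\infty$ is at
most twice the maximum of $|F|$ on a $1/(2d)$-net of $\Sp$. There is such a net
with at most $(5d)^{2n+2}$ points. By \eqref{eq:chi},
\[
\Pr(\|F\|_\infty>B)\le(5d)^{2n+2}2^me^{-B^2/8}\le e^{5md-B^2/8}\le e^{-B^2/10}.
\]
Integrating this tail gives the second claim.

Now take $B=L^{1/\kappa}$, $c=L^{-3}$ and $\eta=c/(dB)$. A projective ball of
radius $t$ has normalized volume $\sin^{2n}t$. So projective space has an
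$\eta$-net with at most $(3/\eta)^{2n}$ points. If $\|F\|_\infty\le B$ and
$\min_\Sp|F|<c$, then $|F|\le2c$ at a point of this net. Since $n\le\kappa(m-n)$
and $6d\le B$, this has probability at most
\[
(3/\eta)^{2n}(2c)^{2m}=(6dB)^{2n}(2c)^{2(m-n)}\le(2cB^{2\kappa})^{2(m-n)}\le 4/L^2 .
\]
Finally, $\kappa\le B/200$ gives $e^{-B^2/10}\le B^{-\kappa}/10=1/(10L)$.
\end{proof}

\subsection{The projective Gauss-Newton method}

Regard $\varphi=|F|^2$ as a real homogeneous polynomial of degree $2d$ on
$\C^{n+1}$, and put
\[
g(x):=\tfrac12\nabla\varphi(x)-d\varphi(x)x .
\]
For $x\in\Sp$ let $A_x:=F'(x)|_{x^\perp}$. Euler's identity gives
$g(x)=A_x^*F(x)\in x^\perp$. Define a real quadratic form on $x^\perp$ by
\begin{align*}
Q_x(u)&:=\tfrac12D^2\varphi(x)[u,u]-d\varphi(x)|u|^2\\
&\phantom{:}=|A_xu|^2+\re\langle F''(x)(u,u),F(x)\rangle-d\varphi(x)|u|^2 .
\end{align*}
Its symmetric operator is $P_{x^\perp}Dg(x)|_{x^\perp}$, which we also write as
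$Q_x$. Let $\mu(x)$ be its least eigenvalue. The functions $\varphi$, $|g|$ and
$\mu$ do not depend on the phase of $x$. Since $F''(x)$ is complex bilinear,
\begin{equation}\label{eq:sym}
Q_x(u)+Q_x(iu)=2|A_xu|^2-2d\varphi(x)|u|^2\le2|A_xu|^2 .
\end{equation}

\begin{lemma}\label{lem:der}
Let $M\ge(2d)^3\|F\|_\infty^2$ and $x,x'\in\Sp$, and let $u\in x^\perp$ be a unit
vector.
\begin{itemize}
\item[{\bf i)}] The function $h(t)=\varphi(x\cos t+u\sin t)$ satisfies
$h'(0)=2\re\langle g(x),u\rangle$, $h''(0)=2Q_x(u)$ and $|h'''|\le M$.
\item[{\bf ii)}] $\|A_x\|^2\le M$ and $Q_x(u)\le M$. On the unit ball,
$\|Dg\|\le M/3$ and $\|D^2g\|\le5M/4$.
\item[{\bf iii)}] $|\mu(x)-\mu(x')|\le M|x-x'|$. Both $\mu$ and $|g|$ are
$M$-Lipschitz for $\dist$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $B=\|F\|_\infty$. Item {\bf i} follows by differentiation and Bernstein's
inequality. Kellogg's inequality gives $\|A_x\|\le dB$ and, by iteration,
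$\|D^j\varphi\|\le(2d)^jB^2$ on the ball. Hence $Q_x(u)\le2d^2B^2$,
$\|Dg\|\le(4d^2+d)B^2$ and $\|D^2g\|\le(8d^3+4d^2)B^2$. As $d\ge2$, item {\bf ii}
follows.

For {\bf iii}, take a complex plane containing $x$ and $x'$ and an element of its
special unitary group that maps $x$ to $x'$. Extend it by the identity. It moves
each unit vector by at most $|x-x'|$. If $u'$ is the image of $u$, then
\[
|Q_x(u)-Q_{x'}(u')|\le(4d^3+6d^2)B^2|x-x'|\le M|x-x'|.
\]
This proves the first claim. For the second, use also {\bf ii} and choose the
phases so that $|x-x'|\le\dist(x,x')$.
\end{proof}

Thus a point with $g=0$ and $\mu>0$ is a nondegenerate local minimizer of $\varphi$
on projective space. By \emph{Newton's method} we mean \eqref{eq:gn} with the step
$s_k=-Q_{x_k}^{-1}g(x_k)$.

\begin{definition}
A point $x_0\in\Sp$ is an \emph{approximate least squares solution} of $F$ if there
is a nondegenerate local minimizer $x_*$ with the following two properties. The
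Gauss-Newton sequence from $x_0$ is well defined and converges $R$-linearly to
$x_*$. The Newton sequence from $x_0$ is well defined and satisfies
$\dist(x_k,x_*)\le2^{1-2^k}\dist(x_0,x_*)$ for all $k$.
\end{definition}

We say that $x$ \emph{passes the test} $\T(\lambda,\varepsilon)$ if
$\mu(x)>\lambda$ and $|g(x)|\le\varepsilon$. Symmetric Gaussian elimination on
$Q_x-\lambda I$ decides the first condition. When that condition fails, it produces
a unit vector $u$ with $Q_x(u)\le\lambda$. The next result has no small-residual
hypothesis.

\begin{proposition}\label{pr:semi}
Let $M\ge(2d)^3\|F\|_\infty^2$ and $\lambda>0$. If $x_0$ passes
$\T(\lambda,\lambda^3/(80M^2))$, then it is an approximate least squares solution,
and $\mu(x_*)\ge\lambda/2$. The Gauss-Newton sequence satisfies
\begin{equation}\label{eq:rate}
\dist(x_k,x_*)\le\frac{2|g(x_0)|}{\lambda}\Big(1-\frac{\lambda^2}{8M^2}\Big)^{k/2}.
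\end{equation}
The Newton sequence satisfies $\mu(x_k)\ge\lambda/2$ and
$|g(x_k)|\le10^{1-2^k}|g(x_0)|$.
\end{proposition}
\begin{proof}
Note that $\lambda\le M$. Put $g_0=|g(x_0)|$ and $\rho=\lambda/(2M)$. Then
$\mu\ge\lambda/2$ within distance $\rho$ of $x_0$. Let $\mathcal B$ be the closed
projective ball of radius $\rho/2$ about $x_0$. A shortest geodesic between two of
its points stays within distance $\rho$ of $x_0$. So Lemma~\ref{lem:der}{\bf i}
gives
\begin{equation}\label{eq:sc}
\varphi(z)\ge\varphi(x)-2|g(x)|\dist(x,z)+\tfrac\lambda2\dist(x,z)^2,
\qquad x,z\in\mathcal B.
\end{equation}
Hence the set $\mathcal L=\{x\in\mathcal B:\varphi(x)\le\varphi(x_0)\}$ lies within
distance $4g_0/\lambda\le\rho/4$ of $x_0$. A minimizer $x_*$ of $\varphi$ on
$\mathcal B$ is therefore interior, and $g(x_*)=0$. For $x\in\mathcal B$,
\eqref{eq:sc} yields
\begin{equation}\label{eq:pl}
\tfrac\lambda2\dist(x,x_*)^2\le\varphi(x)-\varphi(x_*)\le\frac{2|g(x)|^2}\lambda,
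\qquad \dist(x,x_*)\le\frac{4|g(x)|}\lambda .
\end{equation}

\emph{Gauss-Newton.} Let $x\in\mathcal L$. By \eqref{eq:sym},
$A_x^*A_x\ge\lambda/2$, so the step $s=-(A_x^*A_x)^{-1}g(x)$ is well defined. We may
assume $s\ne0$. Since $|g(x)|\le g_0+4Mg_0/\lambda\le\lambda^2/(16M)$, we have
$|s|\le\lambda/(8M)=\rho/4$. So the next point $x_+$ lies in $\mathcal B$. It equals
$x\cos t+u\sin t$ with $u=s/|s|$ and $t=\arctan|s|\in[0.9|s|,|s|]$. Moreover
$\re\langle g(x),u\rangle=-|s|\,|A_xu|^2$. Taylor's formula and \eqref{eq:sym} give
\[
\varphi(x_+)-\varphi(x)\le-t^2\big(2|A_xu|^2-Q_x(u)\big)+\frac{Mt^3}6
\le-t^2Q_x(iu)+\frac{Mt^3}6\le-\frac\lambda4|s|^2 .
\]
Thus $x_+\in\mathcal L$. As $|g(x)|\le M|s|$, \eqref{eq:pl} shows that each step
multiplies $\varphi-\varphi(x_*)$ by at most $1-\lambda^2/(8M^2)$. Using
\eqref{eq:pl} again, we get \eqref{eq:rate}.

\emph{Newton.} Let $x\in\mathcal B$ with $|g(x)|\le g_0$. The step satisfies
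$|s|\le2|g(x)|/\lambda\le1/2$, and we have $|x_+-x|\le|s|$ and
$|x_+-x-s|\le|s|^2/2$. Since $g(x)+P_{x^\perp}Dg(x)s=0$,
Lemma~\ref{lem:der}{\bf ii} gives
\[
|P_{x^\perp}g(x_+)|\le\big(\tfrac16+\tfrac58\big)M|s|^2\le M|s|^2 .
\]
Also $g(x_+)\perp x_+$, so $|\langle g(x_+),x\rangle|\le|g(x_+)|/2$. Hence
$|g(x_+)|\le8M|g(x)|^2/\lambda^2$. Put $a=8Mg_0/\lambda^2\le\lambda/(10M)$. By
induction, $|g(x_k)|\le a^{2^k-1}g_0$ and the steps have total length at most
$4g_0/\lambda$, so the sequence stays in $\mathcal B$. Finally
$g_0\le M\dist(x_0,x_*)$. For $k\ge1$, \eqref{eq:pl} then gives
\[
\dist(x_k,x_*)\le\frac{4M}\lambda a^{2^k-1}\dist(x_0,x_*)
\le(2/5)^{2^k-1}\dist(x_0,x_*). \qedhere
\]
\end{proof}

\section{Average analysis for the Gauss-Newton method}\label{sec:main}

We now state the main result. The quantities $\nu$, $N$ and $L_0$ are those of
\eqref{eq:L0}.

\begin{theorem}\label{th:main}
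Let $m>n\ge1$ and $d\ge2$, and let $F\in\Hd^m$ be Gaussian.
\begin{itemize}
\item[{\bf i)}] Suppose that
\begin{equation}\label{eq:hyp}
\nu\ge L_0^{820}.
\end{equation}
Then a deterministic algorithm, uniform in $(m,n,d)$, halts for almost every $F$ and
returns an approximate least squares solution. Its expected cost is
$O(NL_0^{410})$, and hence $O(N^{3/2})$.

Outside an event of probability $2e^{-L_0^2/10}$, the cost itself is
$O(NL_0^{410})$, and the Gauss-Newton sequence from the output satisfies
$\dist(x_k,x_*)\le(1-L_0^{-29})^{k/2}$.
\item[{\bf ii)}] Without \eqref{eq:hyp}, a randomized algorithm halts almost surely
and returns an approximate least squares solution. For every $\theta\in(0,1)$, its
cost is $O(N\max\{L_0,1/\theta\}^{105})$ with probability at least $1-\theta$.
\end{itemize}
Any point returned by either algorithm is correct, whatever the input.
\end{theorem}

\begin{remark}
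The probability in {\bf ii} includes the choice of $F$. Independent restarts on the
same input therefore need not reduce it, and that tail bound is too weak to give a
finite expectation. Section~\ref{sec:rep} overcomes this obstacle.
\end{remark}

\begin{remark}
Condition \eqref{eq:hyp} asks that the number of coefficients be large compared with
the number of evaluations made by the algorithm. Section~\ref{sec:sp} turns it into
a condition on $d$. We have not tried to optimize the exponents.
\end{remark}

\subsection{A random walk of systems}\label{sec:walk}

Fix an integer $L\ge L_0$ and put
\[
M=L^5,\quad \lambda=L^{-9},\quad \varepsilon=L^{-38},\quad R=L^{-44},\quad
\delta=L^{-49},\quad T=L^{98},\quad \alpha=\sqrt{1-\delta^2}.
\]
Then $(2d)^3L^2\le M$ and $\varepsilon\le\lambda^3/(80M^2)$. So
Proposition~\ref{pr:semi} applies to any point that passes
$\T(\lambda,\varepsilon)$, provided $\|F\|_\infty\le L$.

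The \emph{walk with parameter $L$} is the following procedure.
\begin{enumerate}
\item Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and draw independent Gaussian
systems $G^0,\dots,G^{T-1}$. Put $F^\tau=F$ and $F^k=\alpha F^{k+1}+\delta G^k$ for
$k=\tau-1,\dots,0$. Put $x_0=(1,0,\dots,0)$.
\item For $k=0,\dots,\tau-1$, compute $g$ and $Q$ at $x_k$ for the system $F^k$.
\begin{itemize}
\item If $x_k$ passes $\T(\lambda,\varepsilon)$, put $x_{k+1}=x_k$.
\item Otherwise take $u=g/|g|$ if $|g|>\varepsilon$, and a unit $u\in x_k^\perp$
with $Q(u)\le\lambda$ if not. Let $x_{k+1}$ minimize $|F^{k+1}|$ among the three
points $x_k\cos t+u\sin t$, $t\in\{0,\pm t_R\}$, where $t_R=\arcsin R$.
\end{itemize}
\item Return $x_\tau$. Declare \emph{success} if it passes $\T(\lambda,\varepsilon)$
for $F$.
\end{enumerate}
The trial points are $\sqrt{1-R^2}\,x_k\pm Ru$, so only square roots are needed.
Note that $R\le t_R\le1.01R$.

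The next lemma shows that a failed test yields an expected decrease much larger
than $m\delta^2=mL^{-98}$.

\begin{lemma}\label{lem:gain}
Let $F$ be a fixed $L$-regular system. Let $x$ fail $\T(\lambda,\varepsilon)$ for
$F$, and let $u$ be chosen as above. For Gaussian $G$, put $F^+=\alpha F+\delta G$
and $h_+(t)=|F^+(x\cos t+u\sin t)|^2$. Then
\[
\Delta:=h_+(0)-\min\{h_+(0),h_+(t_R),h_+(-t_R)\}
\quad\text{satisfies}\quad \E\Delta\ge\tfrac12L^{-96}.
\]
\end{lemma}
\begin{proof}
Write $t=t_R$, and let $h$ be the analogue of $h_+$ for $F$. We have
\[
\Delta\ge h_+(0)-\frac{h_+(t)+h_+(-t)}2+\frac{|h_+(t)-h_+(-t)|}2 .
\]
Pointwise, $\E h_+=\alpha^2h+m\delta^2$. By Lemma~\ref{lem:reg},
$\E\|F^+\|_\infty^2\le2L^2+4\delta^2L^2\le3L^2$. Apply Taylor's formula and
Lemma~\ref{lem:der}{\bf i} to $h$ in the first two terms and to $h_+$ in the last.
This gives
\begin{equation}\label{eq:gain}
\E\Delta\ge t\,\E|h_+'(0)|-t^2\max\{Q_x(u),0\}-Mt^3 .
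\end{equation}
Here $h_+'(0)=2\re\langle (F^+)'(x)u,F^+(x)\rangle$. Since $G(x)$ and $G'(x)u$ are
independent and centered, its mean is $2\alpha^2\re\langle g(x),u\rangle$.

If $|g(x)|>\varepsilon$, it follows that $\E|h_+'(0)|\ge\varepsilon$. As
$Q_x(u)\le M$, \eqref{eq:gain} gives
\[
\E\Delta\ge L^{-82}-2L^{-83}-2L^{-127}.
\]

Otherwise $Q_x(u)\le\lambda$. Given $G(x)$, the variable $h_+'(0)$ is real Gaussian
with variance $2d\delta^2|F^+(x)|^2$. A real Gaussian of variance $\sigma^2$ has
expected modulus at least $\sigma\sqrt{2/\pi}$, whatever its mean. By Jensen's
inequality and regularity,
\[
\E|h_+'(0)|\ge\sqrt{4d/\pi}\;\delta\,\alpha|F(x)|\ge\delta L^{-3}.
\]
Now \eqref{eq:gain} gives $\E\Delta\ge L^{-96}-2L^{-97}-2L^{-127}$. Both lower
bounds exceed $L^{-96}/2$.
\end{proof}

\begin{proposition}\label{pr:walk}
Let $F$ be Gaussian. With probability at least $1-1/L$, the system $F$ is
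$L$-regular and the walk succeeds.
\end{proposition}
\begin{proof}
Given $\tau$, the sequence $(F^0,\dots,F^\tau)$ is a circular Gaussian vector with
covariances $\alpha^{|j-k|}I$. It therefore has the law of the forward chain, in
which $F^0$ is Gaussian and $F^{k+1}=\alpha F^k+\delta\tilde G^k$ with independent
Gaussian systems $\tilde G^k$. Run step 2 along the forward chain for $T$ steps. The
point $x_k$ depends only on $F^0,\dots,F^k$. Let $p_k$ be the probability that $F^k$
is $L$-regular and $x_k$ fails the test for $F^k$. Then
\[
\Pr(F\text{ is $L$-regular and the walk fails})=\frac1T\sum_{k<T}p_k .
\]

Put $a_k=\E|F^k(x_k)|^2$ and
$\Delta_k=|F^{k+1}(x_k)|^2-|F^{k+1}(x_{k+1})|^2\ge0$. The system $\tilde G^k$ is
independent of $(F^k,x_k)$. Hence
\[
a_0=m,\qquad a_{k+1}=\alpha^2a_k+m\delta^2-\E\Delta_k\le a_k+m\delta^2-\E\Delta_k .
\]
Since $a_T\ge0$ and $T\delta^2=1$, we get $\sum_{k<T}\E\Delta_k\le2m$.
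Lemma~\ref{lem:gain} gives $\E\Delta_k\ge p_kL^{-96}/2$. Therefore
$T^{-1}\sum p_k\le4m/L^2\le1/(2L)$. Lemma~\ref{lem:reg} completes the proof.
\end{proof}

The algorithm does not know $\|F\|_\infty$, so it certifies its output with the
computable bound
\[
M_F:=(2d)^3\|F\|^2 .
\]
To \emph{validate} a point, apply $L$ Newton steps to it, rejecting it if a step is
undefined. Accept the resulting point if it passes
$\T(\lambda',\lambda'^3/(80M_F^2))$, where $\lambda'=\lambda/4$.

\begin{lemma}\label{lem:val}
An accepted point is an approximate least squares solution. If $\|F\|_\infty\le L$
and $x$ passes $\T(\lambda,\varepsilon)$, then the validation of $x$ ends in
acceptance. In that case the Gauss-Newton sequence from the accepted point satisfies
$\dist(x_k,x_*)\le(1-L^{-29})^{k/2}$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:norms} and Proposition~\ref{pr:semi}. Under
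the hypotheses of the second, that proposition shows that the final Newton iterate
has $\mu\ge\lambda/2$ and $|g|\le10^{1-2^L}L^{-38}$. By \eqref{eq:norms},
$M_F\le\nu L^5\le2^LL^5$. So the tolerance of the test is at least
$4^{-L}L^{-37}/5120$, and the test is passed. For the last claim, use
\eqref{eq:rate} with $\lambda'$ and $\min\{M_F,L^5\}$.
\end{proof}

\subsection{Repetition on the same system}\label{sec:rep}

The results of this subsection apply to any procedure that reads few coordinates of
$F$.

A \emph{probe of size $D$} is a measurable rule that receives a seed
$\omega\in\C^{mD}$ and reads $F[e_1],F[e_2],\dots$ for at most $D$ orthonormal
vectors $e_j$. Each $e_j$, the decision to stop, and the final declaration of
success or failure depend only on $\omega$ and the values already read.

A probe is \emph{rotated} if it has the following form. The first $(n+1)^2$ entries
of $\omega$ are turned into a unitary matrix $U$ by the Gram-Schmidt process. A rule
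that sees only the other entries of $\omega$ is then applied to $F\circ U$. This is
again a probe for $F$, because $(F\circ U)[e]=F[e\circ U^{-1}]$. If $\omega$ is
standard, then $U$ is Haar distributed.

The \emph{success rate} of a probe is its probability of success when $F$ and
$\omega$ are independent and standard. We first show that this probability hardly
drops when a few coordinates of $F$ are prescribed, even if they depend on the seed.

\begin{lemma}\label{lem:one}
Consider a rotated probe of size $D\le\nu$ and success rate $q$. Let $W\subset\Hd$
be a fixed subspace of dimension at most $k$, and let $b\ge1$. Let $\omega$ be
standard and $F=A(\omega)+G$. Here $A$ is a measurable map into $W^m$, and $G$ is
standard in $(W^\perp)^m$ and independent of $\omega$. Then the probe succeeds on
$(\omega,F)$ with probability at least
\[
q-\Pr(\|A(\omega)\|>b)-\frac{mD}{b^2}-8b^2\sqrt{\frac{Dk}\nu}.
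\]
\end{lemma}
\begin{proof}
Add unused queries to the rule applied to $F\circ U$, so that exactly $D$ values are
read. Call them $y=(y_1,\dots,y_D)\in\C^{mD}$. The outcome and the vectors $e_j$
along which $F$ is read are functions of $(\omega,y)$. So is
\[
z:=\sum_{j=1}^D\|P_We_j\|^2 .
\]
Let $\E_0$ denote expectation in the reference experiment, in which $F$ is Gaussian
and independent of $\omega$. There $(\omega,y)$ is standard, by
Lemma~\ref{lem:adapt}.

In the reference experiment, $U$, $F\circ U$ and the remaining entries of $\omega$
are independent. Hence $e_j=e_j^0\circ U^{-1}$ with $e^0_j$ independent of $U$. For a
fixed unit vector $e^0$, the Haar average of the projection onto $e^0\circ U^{-1}$
commutes with the unitary group and has trace one. By irreducibility and Schur's
lemma, it equals $I/\nu$. Therefore
\begin{equation}\label{eq:z}
\E_0z\le Dk/\nu .
\end{equation}

Now consider $F=A(\omega)+G$ with $\omega$ fixed. Where $z<1$, the vectors
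$P_{W^\perp}e_j$ are linearly independent. Given $y_1,\dots,y_{j-1}$, the vectors
$e_1,\dots,e_j$ are fixed. So the conditional law of $y_j$ is the same nondegenerate
Gaussian law as if these vectors had been chosen in advance. Multiply these
conditional densities. It follows that, on $\{z<1\}$, the density of the transcript
at $y$ is that of the Gaussian vector $(F[e_j])_{j\le D}$, with the $e_j$ frozen at
their values for $(\omega,y)$.

That vector has mean $v=(A[e_j])_j$, with $|v|\le\|A\|\sqrt z$. Its covariance has
all eigenvalues in $[1-z,1]$, because the Gram matrix of the $P_We_j$ has trace $z$.
So the ratio of its density to the standard density is at least
\[
\exp\Big(|y|^2-\frac{|y-v|^2}{1-z}\Big).
\]
If $|y|\le b$, $\|A\|\le b$ and $z\le1/2$, then
\[
\frac{|y-v|^2}{1-z}-|y|^2\le\frac{b^2z+2b^2\sqrt z+b^2z}{1-z}\le8b^2\sqrt z .
\]
If $z>1/2$, then $1-8b^2\sqrt z<0$. Hence the probability of success is at least
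\[
\E_0\Big[\mathbf 1_{\{\text{success},\ \|A\|\le b,\ |y|\le b\}}\,
\big(1-8b^2\sqrt z\big)\Big].
\]
The claim follows from Markov's inequality for $|y|^2$, \eqref{eq:z} and Jensen's
inequality.
\end{proof}

The \emph{$r$-fold repetition} of a probe of size $D$ is the following deterministic
procedure. It keeps an orthonormal basis of the space $W$ spanned by all vectors
along which $F$ has been read. Initially $W=\{0\}$. Each of the $r$ rounds has two
steps.
\begin{enumerate}
\item Orthonormalize the next unused monomials against $W$ until $D$ new basis
vectors $f_1,\dots,f_D$ are obtained. Put $\omega=(F[f_1],\dots,F[f_D])$.
\item Run the probe on $F$ with seed $\omega$, adding its query vectors to $W$.
\end{enumerate}

\begin{proposition}\label{pr:rep}
Consider a rotated probe of size $D$ and success rate at least $3/4$. Put $k=2rD$,
and suppose that $\nu\ge10^8m^2k^4$. If $F$ is Gaussian, then all $r$ rounds of the
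repetition fail with probability at most $2^{1-r}$.
\end{proposition}
\begin{proof}
The procedure reads $F$ along at most $k$ adaptively chosen orthonormal vectors, so
Lemma~\ref{lem:adapt} applies. Let $W_i$ be the space $W$ after $i$ rounds, and let
$S_i$ be the squared norm of the component of $F$ in $W_i^m$. Put $b^2=100mk$. Let
$E_i$ be the event that the first $i$ rounds fail and $S_i\le b^2/2$. It is
determined by the values read in these rounds, and $E_{i+1}\subset E_i$.

Condition on these values, and suppose that $E_i$ holds. The vectors
$f_1,\dots,f_D$ of the next round are then fixed, and its seed $\omega$ is standard.
With $W=W_i\oplus\operatorname{span}\{f_1,\dots,f_D\}$, we have $F=A(\omega)+G$ as
in Lemma~\ref{lem:one}, and $\|A(\omega)\|^2=S_i+|\omega|^2$. By Markov's
inequality, $\Pr(\|A\|>b)\le2mD/b^2$. So the round succeeds with conditional
probability at least
\[
\frac34-\frac{3mD}{b^2}-800mk\sqrt{\frac{Dk}\nu}
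\ge\frac34-\frac3{200}-\frac2{25}>\frac12 .
\]
Hence $\Pr(E_r)\le2^{-r}$. By Lemma~\ref{lem:adapt}, $S_r$ is bounded by the squared
norm of a standard vector of $\C^{mk}$. So \eqref{eq:chi} gives
$\Pr(S_r>b^2/2)\le2^{mk}e^{-25mk}\le2^{-r}$.
\end{proof}

\begin{lemma}\label{lem:probe}
The walk with parameter $L$ can be implemented as a rotated probe of size $L^{200}$
and success rate at least $1-1/L$. Whenever this probe succeeds, for any seed, it
provides a point that passes $\T(L^{-9},L^{-38})$ for $F$.
\end{lemma}
\begin{proof}
At $x_k$ the walk needs the second partial derivatives of $F^k$ and $F^{k+1}$, which
determine the lower derivatives by Euler's identity. It also needs the values of
$F^{k+1}$ at two trial points. So it uses the systems $F^k$ only through $F^k[e]$,
for at most $T((n+1)^2+2)\le L^{100}$ vectors $e$. Orthonormalize these vectors as
they appear, obtaining $e_1,e_2,\dots$. The walk is then a function of $\tau$, the
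$F[e_j]$ and the $G^k[e_j]$.

Apply Lemma~\ref{lem:adapt} to the system $(G^0,\dots,G^{T-1})$. It shows that the
$G^k[e_j]$ are independent standard vectors, independent of $(F,\tau)$. They can
therefore be taken from the seed as needed, without changing the joint law of $F$
and the output. Let $\tau$ be the position of the largest modulus among $T$ further
entries of the seed. Finally, apply this rule to $F\circ U$ and return $Ux_\tau$.
The seed needs at most $(n+1)^2+T+mTL^{100}\le mL^{200}$ entries. The law of $F$ and
the test are unitarily invariant, so Proposition~\ref{pr:walk} gives the success
rate. The final test is made on $F\circ U$ itself, which proves the last claim.
\end{proof}

\subsection{The exceptional systems}

The rare systems on which all rounds fail are solved by exhaustive search.

\begin{lemma}\label{lem:fall}
For all $m>n\ge1$ and $d\ge2$, a deterministic algorithm returns an approximate
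least squares solution of almost every $F$, and never returns a wrong answer. For
Gaussian $F$, its cost $\mathcal C(F)$ satisfies
$\E\,\mathcal C(F)^2\le L_0^{O(n)}$.
\end{lemma}
\begin{proof}
The set $Z=\{x\in\Sp:g(x)=0\}$ is defined by $2n+3$ real equations of degree at most
$2d+1$ in $2n+2$ variables. For $j=1,2,\dots$, put
\[
\lambda_j=2^{-j},\qquad \eta_j=\min\{1/2,\ \lambda_j^3/(160M_F^3)\}.
\]
In round $j$, apply Proposition~\ref{pr:ren} to $Z$ with accuracy $\eta_j$, and
normalize the nonzero points found. Return one that passes
$\T(\lambda_j,\lambda_j^3/(80M_F^2))$, if there is one. Such a point is correct by
Proposition~\ref{pr:semi}. Round $j$ costs $L_0^{O(n)}(j+\log(2+M_F))$.

Suppose that $x_*\in Z$ has $\mu(x_*)>2\lambda_j$. Then $\lambda_j\le M_F$. Being
nondegenerate, $x_*$ is an isolated critical point in projective space, so its
circle of phases is a component of $Z$. Hence some normalized point $x$ is within
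$2\eta_j$ of this circle. By Lemma~\ref{lem:der},
\[
|g(x)|\le2M_F\eta_j\le\lambda_j^3/(80M_F^2),\qquad
\mu(x)>2\lambda_j-2M_F\eta_j\ge\lambda_j .
\]
So the algorithm stops by round $j$.

Let $L\ge L_0$ be any integer. By Propositions~\ref{pr:walk} and~\ref{pr:semi}, with
probability at least $1-1/L$ there is $x_*\in Z$ with $\mu(x_*)\ge L^{-9}/2$. Thus
the number of rounds exceeds $9\log_2L+4$ with probability at most $1/L$. Its moments
of any fixed order are therefore bounded by a power of $L_0$. The same holds for
$\log(2+M_F)$, because $\E M_F=(2d)^3N$ and $\log N\le2L_0$. Summing the costs of the
rounds proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
{\bf i)} Put $L=L_0$, $D=L^{200}$, $r=L^2$ and $k=2rD=2L^{202}$. The algorithm has
three steps.
\begin{enumerate}
\item Run the $r$-fold repetition of the probe of Lemma~\ref{lem:probe}.
\item If some round succeeds, validate the point found in the first such round. If
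the result is accepted, return it.
\item Otherwise, run the algorithm of Lemma~\ref{lem:fall}.
\end{enumerate}
It is deterministic, and its output is correct by Lemmas~\ref{lem:val}
and~\ref{lem:fall}.

Step 1 handles $O(k)$ vectors of $\Hd$. Indeed, every monomial examined ends up in
$W$, so at most $k$ monomials are examined. Forming one vector, orthonormalizing it
and reading $F$ along it costs $O(Nk)$. The remaining work of a round is linear
algebra on the coordinates read, and costs $O(L^{210})$. Step 2 costs $O(NL^5)$. So
steps 1 and 2 cost $O(Nk^2)=O(NL^{404})$ on every input.

We have $10^8m^2k^4\le L^{820}\le\nu$. By Proposition~\ref{pr:rep} and
Lemmas~\ref{lem:reg} and~\ref{lem:val}, the event $\mathcal E$ that all rounds fail
or $\|F\|_\infty>L$ satisfies
\[
\Pr(\mathcal E)\le2^{1-L^2}+e^{-L^2/10}\le2e^{-L^2/10}.
\]
Outside $\mathcal E$, the algorithm stops in step 2, with the stated Gauss-Newton
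rate. Since $n\le L$, the Cauchy-Schwarz inequality bounds the expected cost of
step 3 by
\[
\Pr(\mathcal E)^{1/2}\big(\E\,\mathcal C(F)^2\big)^{1/2}
\le\sqrt2\,e^{-L^2/20}L^{O(L)}=O(1).
\]
Finally, \eqref{eq:hyp} gives $L^{410}\le N^{1/2}$.

{\bf ii)} For $L=L_0,2L_0,4L_0,\dots$, run the walk, and validate its output if it
succeeds. Stop at the first acceptance. The stage with parameter $L$ costs
$O(NL^{105})$, so all stages up to it cost $O(NL^{105})$ together. By
Proposition~\ref{pr:walk} and Lemma~\ref{lem:val}, the algorithm continues past this
stage with probability at most $1/L$. Take the first such $L$ with $L\ge1/\theta$.
\end{proof}

\section{Special cases}\label{sec:sp}

In this section $K\ge1$ is a fixed integer and
\begin{equation}\label{eq:shape}
(1+1/K)\,n\le m\le(n+1)^K .
\end{equation}
Put $w=\max\{n,d\}+1$. Then $\kappa\le K$, and
\begin{equation}\label{eq:count}
L_0\le100^Kw^{K(K+1)},\qquad
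\nu\ge\binom{w-1+q}{q}\ge\frac{w^q}{q!}\quad\text{for }q\le\min\{n,d\}.
\end{equation}

\subsection{Polynomial average cost}

The next result includes the case of fixed degree and growing dimension. There $N$
is polynomial in $n$, while the bound of Lemma~\ref{lem:fall} is at least
exponential.

\begin{corollary}
Let $d_0=820K(K+1)+1$. For all $(m,n,d)$ satisfying \eqref{eq:shape} and $d\ge d_0$,
a deterministic algorithm computes an approximate least squares solution of a
Gaussian system at expected cost $N^{O_K(1)}$.
\end{corollary}
\begin{proof}
Put $n_0=d_0!\,100^{820K}$. If $n\ge n_0$, then \eqref{eq:count} with $q=d_0$ gives
\eqref{eq:hyp}, and Theorem~\ref{th:main}{\bf i} applies. If $n<n_0$, use
Lemma~\ref{lem:fall}. Since $md\le N$, its expected cost is
$L_0^{O(n_0)}=N^{O_K(1)}$.
\end{proof}

\subsection{Quasi-linear average cost}

When both $n$ and $d$ grow, solving the problem costs little more than reading the
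input.

\begin{corollary}
Under \eqref{eq:shape}, the deterministic algorithm of Theorem~\ref{th:main} has
expected cost $N^{1+o(1)}$ as $\min\{n,d\}\to\infty$.
\end{corollary}
\begin{proof}
We may take $q$ arbitrarily large in \eqref{eq:count}, so $\log L_0=o(\log\nu)$.
Hence \eqref{eq:hyp} eventually holds, and $L_0^{410}=N^{o(1)}$.
\end{proof}

\section{Final remark}\label{sec:fin}

Theorem~\ref{th:main} supplies, for Gaussian overdetermined systems, the starting
point that the local theory of the Gauss-Newton method takes for granted. The
minimizer found is local, and nothing is claimed about the global minimum. The
exponents are far too large for practical use.

Three cases remain open. For $2\le d<d_0$ and growing $n$, we have only the
high-probability bound of Theorem~\ref{th:main}{\bf ii}, not a polynomial bound on
the expectation. For fixed $d$ and $m/n\to1$, the number $L_0$ is not polynomial,
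because Lemma~\ref{lem:reg} no longer gives an inverse polynomial lower bound on the
residual. Finally, a general convex penalty as in \cite{BG} destroys the unitary
invariance used in Lemma~\ref{lem:one}, so the penalized problem needs a different
argument.

\end{document}
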